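# A factorized description of the search area in the two phase method for multi-objective integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two phase method with $p$ objectives, the area left open by $n$ known points is described by the list of its corner points, which may have $\Theta(n^{\lfloor p/2\rfloor})$ entries. In this paper, we replace the list by nested disjoint unions and Cartesian products. For fixed $p\ge3$ and $\varepsilon>0$, we compute such a description of the area, and of the set of its corner points, in time $O(n^{\theta+\varepsilon})$, where $\theta=\min\{p/3,\ (5p+4\sqrt p+4)/16\}$. No general position assumption is needed.

The number of corner points and the upper bound value for a weighted sum are obtained in the same time. We also prove that, for large $p$, descriptions of this kind cannot attain the exponent $p/4$. The results concern the handling of the search area and do not bound the number of solutions enumerated in the second phase.

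*Keywords:* Multi-objective integer programming; Two phase method; Search area; Local upper bounds; Factorized representation

## 1. Introduction

The two phase method of Ulungu and Teghem [1] solves a bi-objective problem by computing the supported efficient solutions first and enumerating the others afterwards. Przybylski et al. [2] extended it to integer programmes with any number $p$ of objectives. Their extension rests on a description of the part of objective space that Phase 2 still has to examine.

All objectives are minimized. We write $y\leqq z$ if $y_i\le z_i$ for all $i$, and $y<z$ if $y_i<z_i$ for all $i$. The $i$th unit vector is $e^i$, the all-ones vector is $\mathbf 1$, and $[K]=\{0,\dots,K-1\}$.

**Definition 1.** Let $U\subset\mathbb R^p$ be a set of $n\ge2$ points and let $M\in\mathbb R^p$ satisfy $y\leqq M$ for all $y\in U$. The *search area* is
$$S(U)=\{z\leqq M:\text{ there is no }y\in U\text{ with }y<z\}.$$
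The set of its maximal points, the *corner points* or local upper bounds, is $D(U)$.

Propositions 1 and 2 of [2] show that $S(U)=D(U)-\mathbb R^p_{\geqq}$ and give a procedure for computing $D(U)$. There the area is also intersected with a polyhedron from Phase 1, which we leave aside, as in [3]. The corner points supply the upper bound value
$$\beta(U,\lambda)=\max\{\lambda^Tu:u\in D(U)\},$$
beyond which a ranking of solutions with weight vector $\lambda>0$ can be stopped.

Faster procedures for $D(U)$ have since been found [3,4], and Joswig and Loho [5] gave a tropical interpretation. All of them list $D(U)$, which has $\Theta(n^{\lfloor p/2\rfloor})$ elements in the worst case [3,6]. To go below this bound we use the following form of the d-representations of Olteanu and Závodný [7].

**Definition 2.** A *description* is a rooted acyclic digraph in which each node $g$ has a nonempty *scope* $I(g)\subseteq\{1,\dots,p\}$ and represents a subset of $\mathbb R^{I(g)}$. There are three kinds of nodes.

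- A *leaf* has a one-element scope and represents an interval, possibly a point.
- A *union* represents the union of its children, which all have scope $I(g)$.
- A *product* represents the Cartesian product of its children, whose scopes partition $I(g)$.

The root has scope $\{1,\dots,p\}$ and represents the described set. The *size* is the number of arcs. The description is *disjoint* if the children of each union represent pairwise disjoint sets.

In this paper we compute disjoint descriptions of $S(U)$ and $D(U)$ in time $O(n^{\theta(p)+\varepsilon})$, for fixed $p\ge3$ and $\varepsilon>0$, where
$$\theta(p)=\min\Big\{\frac p3,\ \frac{5p}{16}+\frac{\sqrt p+1}{4}\Big\}.\tag{1}$$
We have $\theta(p)<\lfloor p/2\rfloor$ for all $p\ge4$, and $\theta(p)<p/3$ for $p\ge168$. The value $\beta(U,\lambda)$ follows in the same time. The best published exponent we know for this value is $p/3+\lfloor p/2\rfloor/6$ for $p\ge4$, due to Chan [8].

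Throughout, "bounded" and the $O$-notation refer to constants depending on $p$ and $\varepsilon$ only, and $\tilde O$ also hides a bounded power of $\log n$. Comparisons and arithmetic operations take unit time.

Section 2 discusses earlier approaches and moves the problem to a grid. Sections 3–5 treat conditions on two and three objectives, and Section 6 reduces the general case to them. Upper bound values are derived in Section 7, and Section 8 gives a lower bound on the size of descriptions.

## 2. The search area: from lists to factorized descriptions

The usual example with many corner points has a short description.

**Example 1.** Let $p=2k$, $q\ge2$ and $M=q\mathbf 1$. For each $i\le k$ and $0<j<q$, let $U$ contain the point with entries $j,q-j$ in positions $2i-1,2i$ and zeros elsewhere. Apart from $p$ points with a zero entry, $D(U)$ is the product of $k$ copies of $\{(j,q+1-j):1\le j\le q\}$. It has $q^k+p$ elements and a description of size $O(q)$.

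In general $D(U)$ is not a product, and the known methods leave the following difficulties.

- Partitions of the search area into boxes are known for $p=3$ [9] and for general $p$ [6,10]. They need one box for each corner point.
- Bringmann [11] and Chan [12] compute the volume of a union of orthants, the latter in time $\tilde O(n^{p/3})$. They use the partition of Overmars and Yap [13] to reach boxes in which each orthant restricts at most two coordinates. The treatment of these boxes uses subtraction, so it yields neither a description nor a maximum.
- Chan [8] avoids subtraction at the price of the larger exponent quoted above. Gorbachev and Künnemann [14] ask whether his bound can be improved.

We keep the partition of [13] and the repeated compression of [12]. We then handle orthants restricting two coordinates in nearly linear time without subtraction. For orthants restricting three coordinates we use a meet-in-the-middle argument, which takes the exponent below $p/3$.

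For a finite set $P\subset\mathbb N^d$ of *apexes*, put $\mathcal O(P)=\{x\in\mathbb N^d:x\geqq a\text{ for some }a\in P\}$. Let $s_{i,0}<\dots<s_{i,r_i}=M_i$ be the distinct $i$th entries of the points of $U\cup\{M\}$, and let $s_{i,-1}=-\infty$. A point $x$ of the grid $G=\prod_i[r_i+1]$ stands for the cell $\prod_i\,]s_{i,x_i-1},s_{i,x_i}]$. For $y\in U$ define $\operatorname{rk}(y)\in G$ by $y_i=s_{i,\operatorname{rk}(y)_i}$, and put
$$P_0=\{\operatorname{rk}(y)+\mathbf 1:y\in U\}\cup\{(r_i+1)e^i:1\le i\le p\}.$$
Let $P_i$ arise from $P_0$ by lowering every positive $i$th entry by one. Thus $x\in\mathcal O(P_i)$ if and only if $x+e^i\in\mathcal O(P_0)$. Define
$$F_S=G\setminus\mathcal O(P_0),\qquad F_D=F_S\cap\mathcal O(P_1)\cap\dots\cap\mathcal O(P_p).\tag{2}$$
Then $S(U)$ is the union of the cells of $F_S$, and $D(U)$ consists of the upper corners of the cells of $F_D$. It suffices to describe $F_S$ and $F_D$ with single integers at the leaves, and then to relabel the leaves.

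## 3. Orthants in two and three dimensions

We first turn geometric conditions into tables. Dyadic intervals are a standard tool for this, see e.g. [15]. We need tables with additional structure.

**Definition 3.** A map between sets of integers is *monotone* if it is nondecreasing or nonincreasing. A set of triples is *thin* if no two of them agree in two positions.

**Lemma 1.** *Let $d\in\{2,3\}$, let $K=O(n)$ be a power of two, and let $P\subseteq[K]^d$ have at most $N$ points, $N\ge1$. Let $E$ be $[K]^d\cap\mathcal O(P)$ or $[K]^d\setminus\mathcal O(P)$. In time $\tilde O(N)$ we can partition $E$ into $\tilde O(1)$ sets of the form*
$$\{x:(\lfloor x_1/2^{l_1}\rfloor,\dots,\lfloor x_d/2^{l_d}\rfloor)\in R\},\qquad|R|=\tilde O(N),$$
*where $R$ is the graph of a monotone map if $d=2$, and thin if $d=3$.*

**Proof.** A dyadic interval of level $l$ and position $j$ is the set of integers $\xi$ with $\lfloor\xi/2^l\rfloor=j$. The *pieces* of a subset of $[K]$ are the maximal dyadic intervals contained in it, and they partition it. An interval has at most two pieces per level. An initial or final interval of $[K]$ has at most one.

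Let $f(x_1,\dots,x_{d-1})$ be the least $a_d$ over all $a\in P$ with $a_i\le x_i$ for $i<d$, or $K$ if there is none. This function is nonincreasing. The section of $E$ above $(x_1,\dots,x_{d-1})$ is $[K]\setminus[f]$ or $[f]$. Its piece of level $l$, if any, has position $\lceil f/2^l\rceil$ or $\lfloor f/2^l\rfloor-1$, respectively.

Let $d=2$. The first axis splits into at most $N+1$ intervals on which $f$ is constant. Multiply each piece of such an interval by each piece of the section above it, and group these boxes by their two levels. Within a group the second position is a monotone function of the first, as required.

Let $d=3$. For dyadic intervals $I_2,I_3$, let $E(I_3)$ be the set of $(x_1,x_2)$ whose section has $I_3$ as a piece. Let $E(I_2,I_3)$ be the set of $x_1$ for which $I_2$ is a piece of $\{x_2:(x_1,x_2)\in E(I_3)\}$. The boxes $I_1\times I_2\times I_3$, with $I_1$ a piece of $E(I_2,I_3)$, partition $E$. Note that $E(I_3)$ is the preimage of an interval under $f$, so all its horizontal and vertical sections are intervals.

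To count the boxes, add the apex $(0,0,K)$ and insert the quadrants $\{x_1\ge a_1,\,x_2\ge a_2\}$ by increasing $a_3$, maintaining the staircase of their union. If an insertion removes $j$ corners, the newly covered part splits into at most $j+1$ rectangles. Each insertion creates at most one corner. We obtain a partition of $[K]^2$ into $O(N)$ rectangles on which $f$ is constant.

Each rectangle belongs to $O(\log n)$ sets $E(I_3)$. If $E(I_3)$ consists of $r$ rectangles, a sweep divides the first axis into $O(r)$ intervals over each of which the vertical section is constant. Each of these intervals belongs to $O(\log n)$ sets $E(I_2,I_3)$. So there are $O(N\log^3n)$ boxes, and they are found in time $\tilde O(N)$.

Now fix the three levels. Given $I_1,I_2$, there is at most one choice of $I_3$. Given $I_1,I_3$, there are at most two choices of $I_2$. Finally, if $I_2'$ is the dyadic interval of the next level containing $I_2$, then
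$$E(I_2,I_3)=\{x_1:\{x_1\}\times I_2\subseteq E(I_3)\}\setminus\{x_1:\{x_1\}\times I_2'\subseteq E(I_3)\}.$$
This is a difference of two intervals, so there are at most four choices of $I_1$. Each box therefore shares two sides with at most four others of the same levels. Greedy colouring divides the triples of positions into five thin sets. □

## 4. Elimination of monotone constraints

During the construction, nodes represent multisets: unions add multiplicities and products multiply them. We also allow the empty union, and the empty product, which has empty scope and is a neutral factor. These conventions are removed at the end.

**Definition 4.** A *system* has a bounded number of variables and constraints. Each variable has a finite domain of integers. A constraint is either an *arrow* $v\to w$, requiring $w=\varphi(v)$ for a tabulated monotone partial map $\varphi$, or an arbitrary *side constraint*.

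Each value $\xi$ of a variable $v$ carries a node $g(v,\xi)$, whose scope depends only on $v$. There is one further node $g_0$. The scopes of $g_0$ and of the variables are disjoint and cover $\{1,\dots,p\}$. The *value* of the system is the multiset
$$g_0\times\biguplus_{\sigma}\ \prod_v g(v,\sigma(v)),$$
where $\sigma$ ranges over the solutions of the constraints.

Dividing the solutions into cases gives systems whose values add up to the original one. We may also introduce a variable that is a monotone function of an existing one. Its values carry the empty product, and the value of the system is unchanged.

The next lemma removes variables. Its case distinction is in the spirit of the rewriting rules of [8,12]. The nearly linear bound was suggested by the algorithms for graphs of bounded twin-width in [16], which we do not use.

**Lemma 2.** *Consider a system with domains of size at most $m=O(n)$. Let $W$ be a set of variables containing all those that occur in side constraints. In time $\tilde O(m)$ we can compute a bounded number of systems, whose values add up to the given one, such that in each of them*

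(i) *the variables of $W$, the arrows between them and the side constraints are retained;*

(ii) *every variable is reachable from $W$ along arrows;*

(iii) *no domain is larger than the largest domain in $W$.*

*The depth of the nodes grows by a bounded amount.*

**Proof.** Suppose that some variable is not reachable from $W$. No arrow enters the set of such variables, so it contains a strongly connected component $C$ that no arrow enters. Choose $v\in C$. Following fixed paths, every variable of $C$ is a monotone partial function of $v$.

Keep the values of $v$ for which these functions are defined, all arrows inside $C$ are satisfied, and all arrows leaving $C$ are defined. Let each such value carry the product of the corresponding nodes of $C$. Delete the other variables of $C$, and let the arrows leaving $C$ start at $v$, by composition. Now $v$ has only outgoing arrows, and they are defined on its whole domain.

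Suppose that there are two of them, $w=\varphi(v)$ and $w'=\psi(v)$. If $w$ and $w'$ are the same variable, keep the values on which $\varphi$ and $\psi$ agree, and drop $\psi$.

Otherwise list the distinct pairs $(\varphi(\xi),\psi(\xi))$ by increasing $\xi$. Put a pair in $R_1$ if it is the earliest with its first entry, and in $R_2$ otherwise. A pair in $R_2$ has the same first entry as its predecessor, hence a different second entry. By monotonicity it is the earliest pair with that second entry. Thus $R_1$ defines an arrow $w\to w'$, and $R_2$ defines an arrow $w'\to w$. Split the domain of $v$ into two cases accordingly. In the first replace $\psi$ by the arrow $R_1$, and in the second replace $\varphi$ by the arrow $R_2$. Each case keeps its solutions, and one arrow fewer leaves $v$.

Repeat this until at most one arrow leaves $v$. If it is $w=\varphi(v)$, replace each $g(w,\eta)$ by
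$$g(w,\eta)\times\biguplus_{\xi:\,\varphi(\xi)=\eta}g(v,\xi).$$
If there is none, multiply $g_0$ by $\biguplus_\xi g(v,\xi)$. Then delete $v$. This preserves the value.

The number of arrows never increases. Hence a bounded number of these operations, each taking time $\tilde O(m)$, establishes (ii) in all cases. Only arrows starting at unreachable variables are removed, which gives (i). For (iii), fix a path from $W$ to each other variable and delete the values that are not images along that path. They occur in no solution. □

## 5. Constraints on three objectives

If the objectives are divided into two halves, two of any three lie in the same half. In a thin relation these two determine the third. Each thin relation can therefore be checked from one half alone. We need halves that are both cheap to enumerate, and the next lemma provides them.

**Lemma 3.** *Consider a loopless digraph on $k\ge1$ vertices in which two arcs leave each vertex, with nonnegative weights adding up to $1$. For a sequence $A$ of distinct vertices, let $c(A)$ be the total weight of the arcs $(a,b)$ such that $a$ is in $A$ and $b$ does not occur before $a$ in $A$. There are sequences $A,B$ that together contain all vertices and satisfy*
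$$c(A),\ c(B)\le k/4+\sqrt k+1.$$

**Proof.** A *group* is a sequence $H$ with at most two marked arcs leaving $H$, of total weight $w(H)$, such that
$$\Delta(H):=c(H)-|H|/2\le\tfrac12\min\{w(H),1\}.$$
If $H$ has marked arcs, we call a heaviest one its *main arc*. Its weight is at least $\Delta(H)$. We start with the single vertices, each with both arcs marked. Put $s=\sqrt k/2$. A group is *small* if it has at most $s$ vertices, and *large* otherwise.

While the main arc of a small group $H$ ends in a small group $H'$, we merge the two. Let $\alpha$ be the weight of the marked arcs from $H$ to $H'$, and $\alpha'$ that of the marked arcs from $H'$ to $H$. Since $\alpha\ge\Delta(H)$, one of the two concatenations, say $H''$, satisfies
$$\Delta(H'')\le\Delta(H)+\Delta(H')-\max\{\alpha,\alpha'\}\le\Delta(H')\le\tfrac12.$$
If no marked arc goes from $H'$ to $H$, give $H''$ the marks of $H'$. Otherwise keep the marked arcs that leave $H''$. There is at most one from each part, and
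$$\Delta(H'')\le\tfrac12\big(w(H)-\alpha+w(H')-\alpha'\big)=\tfrac12w(H'').$$
In both cases $H''$ is a group.

At the end, every group has at most $2s$ vertices. A small group either has no marked arc, so that $\Delta\le0$, or its main arc ends in a large group, which we call its *centre*. List each large group followed by the groups whose centre it is, and then list the remaining groups.

Let $A$ be the concatenation of the shortest initial part of this list with at least $k/2$ vertices. Let $B$ be the rest, preceded by the centre of its first group if that group has one. Both sequences have at most $k/2+2s$ vertices, and in both every group with a centre comes after it. A small group $H$ thus contributes at most $|H|/2$ to $c$. A large one contributes at most $(|H|+1)/2\le(1+1/s)|H|/2$. Hence both costs are at most $(1+1/s)(k/4+s)=k/4+\sqrt k+1$. □

**Proposition 1.** *Consider a system with domains of size at most $m=O(n)$, whose side constraints are thin relations with at most $N$ triples each, $2\le N=O(n)$. Suppose that the variables in these relations have indices in $\{1,\dots,p\}$ such that*

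(i) *the three variables of a relation have distinct indices;*

(ii) *for each index $a$ in use, some variable $v_a$ of index $a$ has an arrow to every other variable of index $a$.*

*Then a node representing the value of the system can be computed in time $\tilde O(m+N^{p/4+\sqrt p+1})$, with a bounded increase in depth.*

**Proof.** Apply Lemma 2 to the set $W$ of indexed variables, and treat each resulting system separately. If $W$ is empty, the node is $g_0$. Otherwise choose, for each index $a$ in use, a relation $R_a$ containing $v_a$. Let $w,w'$ be its other variables and $b,b'$ their indices.

Split $R_a$ by degrees, a device familiar from join algorithms [17]. For each power of two $d\le N$, one part consists of the triples whose value of $w$ occurs in at least $d$ and fewer than $2d$ triples of $R_a$. We choose one part for every $a$ and add it as a constraint. This divides the solutions into $\tilde O(1)$ cases. Fix one of them.

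At most $N/d$ values of $w$ occur in the part chosen for $a$. The number of possible values of $v_a$ is therefore at most

- $N$, if neither $w$ nor $w'$ is known;
- $2d$, if $w$ is known;
- $N/d$, if $w'$ is known, by thinness;
- $1$, if both are known.

Give the arc $(a,b)$ weight $\log_N(N/d)$ and the arc $(a,b')$ weight $\log_Nd$. Take sequences $A,B$ of indices from Lemma 3. By (ii), $v_b$ determines $w$ and $v_{b'}$ determines $w'$. Enumerating the $v_a$ in the order of $A$ thus produces at most $2^pN^{c(A)}$ assignments, in time $\tilde O(N+N^{c(A)})$. They include the restriction of every solution.

Let $W_A$ be the smallest set of variables that contains $v_a$ for $a$ in $A$, the head of every arrow whose tail it contains, and the third variable of every relation of which it contains two. These rules extend each enumerated assignment to $W_A$ in at most one way. Let $T_A$ be the table of extensions that respect the domains and all constraints lying inside $W_A$. Define $W_B$ and $T_B$ likewise.

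Every relation has two of its indices in $A$ or two in $B$, so it lies inside $W_A$ or $W_B$. By Lemma 2(ii), every variable then belongs to $W_A$ or $W_B$, and every arrow lies inside one of them. Hence the solutions correspond bijectively to the pairs of rows of $T_A$ and $T_B$ that agree on $W_A\cap W_B$. The value is
$$g_0\times\biguplus_{\pi}\Bigg(\Big(\biguplus_{\sigma\in T_A(\pi)}\ \prod_{v\in W_A}g(v,\sigma(v))\Big)\times\Big(\biguplus_{\tau\in T_B(\pi)}\ \prod_{v\in W_B\setminus W_A}g(v,\tau(v))\Big)\Bigg),$$
where $\pi$ ranges over the assignments to $W_A\cap W_B$ occurring in both tables, and $T_A(\pi),T_B(\pi)$ are the rows extending $\pi$. This expression adds $O(1+|T_A|+|T_B|)$ arcs and is obtained by sorting. We finish by taking the union over all cases. □

## 6. Computation of the description

A *state* is a system with distinguished variables $x=(x_1,\dots,x_p)$ whose only side constraint is $x\in F$. Here $F$ is a Boolean combination of $p+1$ sets $\mathcal O(P_\nu)$, and the values of the $x_i$ and the entries of the apexes are nonnegative and $O(n)$. The *size* of a state is the number of apexes plus the size of the largest domain. The *support* of an apex $a$ is $\{i:a_i>0\}$. We write $n_J$ for the number of apexes whose support contains $J$.

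**Lemma 4.** *Given a state of size $m=O(n)$ and an integer $t\ge1$, we can compute in time $\tilde O(t^pm)$ a family of $\tilde O(t^p)$ states whose values add up to the given one. In each of them all supports have at least three elements, the new counts satisfy $n'_J\le n_J/t^{|J|}$, and the size is $O(1+\sum_{|J|=3}n'_J)$.*

**Proof.** We begin with the partition of [12,13]. An apex $a$ is *active* in coordinate $i$ of a box $\prod_i[l_i,u_i]$ if $l_i<a_i\le u_i$. Start with $[K]^p$, where $K=O(n)$ is a power of two exceeding all entries and all values of $x$.

For $i=1,\dots,p$, cut every current box in coordinate $i$ as follows. For each $J\ni i$, sort the $\mu$ apexes active in all coordinates of $J$ by their $i$th entry. If $\mu>0$, start a new interval at the entries of rank $\lceil j\mu/t\rceil$, $j=1,\dots,t$. The box falls into $O(t)$ parts, and in each part at most $\mu/t$ of these apexes remain active in coordinate $i$. In the end there are $O(t^p)$ boxes. In each, at most $n_J/t^{|J|}$ apexes are active in all coordinates of $J$.

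Fix a box and restrict the domains of the $x_i$ to it. Delete each apex with some $a_i>u_i$, and replace each entry $a_i\le l_i$ by $0$. This does not change $F$ inside the box, and the support of an apex is now its set of active coordinates.

Let $P_{\nu,J}$ be the set of apexes of $P_\nu$ with support exactly $J$. For every nonempty $P_{\nu,J}$ with $|J|\le2$, distinguish whether or not $x\in\mathcal O(P_{\nu,J})$. For $J=\emptyset$ only one case is possible, and for $|J|=1$ each case restricts a domain. For $|J|=2$, divide each case further by Lemma 1. Each part is expressed by two new variables of the form $\lfloor x_i/2^l\rfloor$ and an arrow between them. There are $\tilde O(1)$ cases in all. In each, $F$ reduces to a Boolean combination of the sets $\mathcal O(P'_\nu)$, where $P'_\nu$ holds the apexes of $P_\nu$ with at least three positive entries.

Let $\rho_i(\xi)$ be the number of distinct positive $i$th entries of these remaining apexes that are at most $\xi$. For such an apex, $x_i\ge a_i$ is equivalent to $\rho_i(x_i)\ge\rho_i(a_i)$, and $a_i>0$ is equivalent to $\rho_i(a_i)>0$. Introduce $x'_i=\rho_i(x_i)$ as the new distinguished variables, and replace each $a_i$ by $\rho_i(a_i)$.

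Finally apply Lemma 2 with $W=\{x'_1,\dots,x'_p\}$. All domains then have size at most one plus the number of remaining apexes. Each of these apexes is counted by some $n'_J$ with $|J|=3$. The work is $\tilde O(m)$ per box. □

We can now state the complete procedure. Let $F$ be one of the sets in (2), let $n_0=\Theta(n)$ be its number of apexes, let $h=\lceil p/\varepsilon\rceil$, and put $t=\lceil(n_0+1)^{1/(12h)}\rceil$.

**Step 1.** Form the state with variables $x_i\in[r_i+1]$ and side constraint $x\in F$. The value $\xi$ of $x_i$ carries the leaf $\{\xi\}$ of scope $\{i\}$, and $g_0$ is the empty product.

**Step 2.** If $\theta(p)=p/3$, apply Lemma 4 to all states for $4h$ rounds. Otherwise apply it for $3h$ rounds.

**Step 3.** In each state, distinguish for every nonempty $P_{\nu,J}$ whether $x\in\mathcal O(P_{\nu,J})$, and keep the cases in which $x\in F$. Divide them by Lemma 1, replace the side constraint by the resulting relations, and apply Proposition 1.

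**Step 4.** Take the union of all resulting nodes as the root. Delete the nodes representing the empty set, those of empty scope, and those no longer reachable. Relabel the leaves as in Section 2.

**Theorem 1.** *Let $p\ge3$ and $\varepsilon>0$ be fixed. For any $U$ and $M$ as in Definition 1, disjoint descriptions of $S(U)$ and of $D(U)$ of bounded depth can be computed deterministically in time $O(n^{\theta(p)+\varepsilon})$, with $\theta(p)$ given by (1). Their size obeys the same bound.*

**Proof.** We have $n_0<t^{12h}=O(n)$ and $t^p=O(n^{\varepsilon/12})$. The number of rounds is bounded, and so are the numbers of variables and constraints and the depth. After $j\le4h$ rounds there are $\tilde O(t^{pj})$ states of size $O(n/t^{3j})$, and $n_J\le n_0/t^{j|J|}$ in each. The next round takes time $\tilde O(t^p\,n\,t^{(p-3)j})$, a bound that is nondecreasing in $j$.

With $4h$ rounds, Step 2 takes time $\tilde O(t^pn^{p/3})$. Afterwards $n_J<1$ for $|J|=3$, so no apex is left. Step 3 is then just Lemma 2 with $W=\emptyset$, applied to $\tilde O(n^{p/3})$ states of bounded size.

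With $3h$ rounds, Step 2 takes time $\tilde O(t^pn^{(p+1)/4})$ and leaves $\tilde O(n^{p/4})$ states of size $O(n^{1/4})$. Now $n_J<1$ for $|J|=4$, so every support has exactly three elements. Lemma 1 divides each state into $\tilde O(1)$ systems with thin relations of size at most $N=\tilde O(n^{1/4})$ on variables $\lfloor x_i/2^l\rfloor$. Give such a variable the index $i$. The one with smallest $l$ determines the others of index $i$ monotonically, and we add these arrows. Proposition 1 applies, and Step 3 takes total time
$$\tilde O\big(n^{p/4}\cdot n^{(p/4+\sqrt p+1)/4}\big)=\tilde O\big(n^{5p/16+(\sqrt p+1)/4}\big).$$

All operations preserve the total value, so the root represents every point of $F$ exactly once. Once empty and unreachable nodes are deleted, a repeated element of any node would extend to a repeated element of the root. Hence all remaining unions are disjoint, and the nodes of empty scope are neutral factors that can be omitted. □

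Expanding the description of $S(U)$ gives a partition into boxes. The overlap between the sets $u-\mathbb R^p_{\geqq}$, pointed out in [2], is therefore absent from it.

## 7. Upper bound values in the exploration

The standard operations on factorized representations [7] now apply to $D(U)$.

**Proposition 2.** *Let $p\ge3$ and $\varepsilon>0$ be fixed. In time $O(n^{\theta(p)+\varepsilon})$ we can*

(i) *compute $|D(U)|$;*

(ii) *maximize $\lambda^Tu$ over $D(U)\cap Q$, for a given vector $\lambda$ and box $Q$, and in particular compute $\beta(U,\lambda)$;*

(iii) *prepare an enumeration of $D(U)$ with constant delay and without repetition.*

**Proof.** The leaves of the description of $D(U)$ are points. For (i), give each leaf the value $1$, add at unions and multiply at products. For (ii), give a leaf $\{s\}$ of scope $\{i\}$ the value $\lambda_is$ if $s$ lies in the $i$th side of $Q$, and $-\infty$ otherwise. Take maxima at unions and sums at products.

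For (iii), a point of $D(U)$ corresponds to exactly one way of descending from the root, taking all children of a product and one child of a union. The depth is bounded and a product has at most $p$ children, so a descent has bounded size. No node is empty, so the lexicographically next descent is found in constant time. □

If $U$ has positive entries, taking maxima and products in the same way maximizes $u_1\cdots u_p$. This is the largest empty anchored box problem. For every fixed $p\ge4$, its exponent thus drops from $p/3+\lfloor p/2\rfloor/6$ [8, Corollary 4.4] to $\theta(p)+\varepsilon$.

Consider a Phase 2 that ranks a finite feasible set by a single weight vector $\lambda>0$, and let $M$ bound the nondominated set $Y_N$ from above. Let $U$ hold the supported nondominated points and the ranked points not dominated by an earlier one. Then $U\subseteq Y_N\subseteq S(U)$, so the ranking may stop once its weighted sum exceeds $\beta(U,\lambda)$.

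Once true, this test stays true, because $\beta(U,\lambda)$ never increases. Suppose that it first holds after $K$ solutions. Testing only after $1,2,4,\dots$ solutions, we rank fewer than $2K$ solutions and spend total time $O(|Y_N|^{\theta(p)+\varepsilon}\log 2K)$ on the tests. We make no claim about $K$ itself, or about the assignment of individual corner points to facets used in [2].

## 8. Limits of factorized descriptions

The known encodings of cliques by orthants lead to the exponent $p/4$, see [14]. We show that descriptions require a strictly larger exponent when $p$ is large. The use of random relations without large rectangles follows Berkholz and Vinall-Smeeth [18]. The link between treewidth and monotone circuits appears in Komarath et al. [19].

Let $v\ge3$, $\rho=10^8+1$ and $m=\rho v$. We need a connected loopless multigraph $H$ with $v$ vertices and $m$ edges such that

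(a) any two disjoint sets of at least $0.01v$ vertices are joined by more than $11v$ edges;

(b) any set of at most $0.61v$ vertices spans at most $0.38m$ edges.

Take a cycle through all vertices and $10^8v$ independent uniform edges. A random edge joins a given pair of sets in (a) with probability at least $2\cdot10^{-4}$, and lies in a given set in (b) with probability at most $0.3721$. By Hoeffding's inequality, each frequency deviates by $10^{-4}$ in the wrong direction with probability at most $\exp(-2v)$. There are at most $3^v+2^v<\exp(2v)$ conditions, so $H$ exists.

Put $\ell=100\rho$, so that $m=0.01\ell v$. Give each edge $e$ of $H$ the *digits* $e_1,\dots,e_{1.1\ell}$, and give each vertex $0.9\ell$ digits of its own. A *block* is one of the following sets of $2\ell$ digits:

- the first $i$ digits of an edge and the first $2\ell-i$ digits of another, where $0.9\ell\le i\le1.1\ell$;
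- all digits of an edge and of one of its ends.

Let $\Gamma$ be the graph on the digits in which two digits are adjacent if they share a block. Put $k=\ell m+0.53\ell v$.

**Lemma 5.** *Every tree decomposition of $\Gamma$ has a bag with at least $k$ digits.*

**Proof.** The digits $e_i$ with $i\le\ell$ form a clique $\Pi$. Call a connected set $Z$ of digits *large* if it avoids $\Pi$ and contains digits of at least $0.6m$ edges. Let $\partial Z$ be the set of its neighbours outside $Z$. We claim that if $Z$ is large, $B\supseteq\partial Z$ and $|B|<k$, then some component of $\Gamma-B$ is a large subset of $Z$.

Let $\ell+s+1$ be the least index of an edge digit in $Z$, so $s\ge0$. The set $\partial Z$ contains the first $\ell+s$ digits of each edge met by $Z$, and the first $\ell-s-1$ digits of every other edge. These are at least $\ell m+0.2ms-m$ digits. If $B$ has $b$ further digits, then
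$$0.2ms+b<0.53\ell v+m=0.54\ell v.$$
In particular $s\le0.05\ell$. It follows that at most $0.6v$ vertices and at most $11v$ edges have all their digits in $B$. Delete them from $H$.

The remaining graph has at least $0.4v$ vertices. It has a component with at least $0.39v$ vertices, since otherwise its components could be divided into two sets contradicting (a). By (b), at least $0.62m$ edges of $H$ have an end in this component. At least $0.62m-11v\ge0.6m$ of them have a digit outside $B$, and all these digits lie in one component $Z'$ of $\Gamma-B$.

Some edge has a digit in $Z$ and a digit in $Z'$, and these two digits are equal or adjacent. Since $Z'$ is connected and avoids $\partial Z$, we get $Z'\subseteq Z$. This proves the claim.

Suppose that all bags have fewer than $k$ digits. Some bag $B_0$ contains $\Pi$. The complement of $\Pi$ is large, so $\Gamma-B_0$ has a large component $Z_0$. The bags meeting $Z_0$ lie in one branch of the tree at $B_0$, and the neighbouring bag $B_1$ in that branch contains $\partial Z_0$. The claim gives a large component $Z_1\subseteq Z_0$ of $\Gamma-B_1$, whose branch leads further away from $B_0$. Continuing gives an infinite path in a finite tree, a contradiction. □

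We use the following consequence of the duality theorem for treewidth.

**Theorem 2** ([20])**.** *If every tree decomposition of a graph $\Gamma$ has a bag of size at least $k$, then each set $B$ of fewer than $k$ vertices can be assigned a component $\chi(B)$ of $\Gamma-B$ such that $B\subseteq B'$ implies $\chi(B')\subseteq\chi(B)$.*

**Theorem 3.** *There are absolute constants $\delta>0$ and $p_0$ with the following property. For each fixed $p\ge p_0$ and all sufficiently large $n$, there are a set $U\subset\mathbb Z^p$ of at most $n$ mutually nondominated points and a bound $M$ such that every description of $S(U)$ or of $D(U)$, disjoint or not, has size at least $n^{(1/4+\delta)p}$.*

**Proof.** Take $v=\lfloor p/(2\rho+1)\rfloor$, so that $2m+v\le p$. Let $N$ be the number of digits, let them take values in $[q]$, and put $r=\lceil3\log_2q\rceil$.

For each pair of adjacent digits, allow each pair of values independently with probability $1/2$. An assignment is *admissible* if it uses only allowed pairs. The expected fraction of admissible assignments is a positive constant. The probability that two adjacent digits have an $r\times r$ rectangle of allowed pairs is $O(q^{2r}2^{-r^2})=o(1)$. For large $q$ we can therefore fix a choice with $\Omega(q^N)$ admissible assignments and no such rectangle.

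Put $q_0=q^{0.9\ell}$ and $q_1=q^{1.1\ell}$. Read in base $q$, with the first digit most significant, an assignment gives numbers $\xi_e\in[q_1]$ for the edges and $\xi_c\in[q_0]$ for the vertices. Order the ends $c,c'$ of each edge $e$ arbitrarily. The *code* of the assignment is the point with coordinates
$$x_{e,c}=q_0\xi_e+\xi_c,\qquad x_{e,c'}=q_0(q_1-1-\xi_e)+\xi_{c'},\qquad x_c=q_0-1-\xi_c,$$
two for each edge and one for each vertex. The other $p-2m-v$ coordinates are $0$. Codes lie in the grid $G$ with corresponding sides $[q_0q_1]$, $[q_0]$ and $\{0\}$. They are exactly the points of $G$ for which equality holds in
$$\lfloor x_{e,c}/q_0\rfloor+\lfloor x_{e,c'}/q_0\rfloor\le q_1-1,\tag{3}$$
$$(x_{e,c}\bmod q_0)+x_c\le q_0-1,\tag{4}$$
for every edge $e$ and either end $c$.

Let $P$ consist of the following $O(q^{2\ell})$ apexes, where unspecified entries are zero.

1. For each edge and $0<j<q_1$, take the entries $(q_0j,\ q_0(q_1-j))$ in its two coordinates. These apexes exclude exactly the points violating (3).
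2. For each edge $e$, either end $c$, $j\in[q_1]$ and $0<i<q_0$, take the entries $(q_0j+i,\ q_0(q_1-1-j),\ q_0-i)$ in the coordinates $(e,c),(e,c'),c$, where $c'$ is the other end. Among points with equality in (3), these apexes exclude exactly those violating (4).
3. For each assignment to a block that contains a forbidden pair, take the componentwise minimum of the codes of its extensions. Since the digits of the block occur in both orientations, a code lies above this apex exactly if it is one of these extensions.

Let $U$ be the set of minimal points of $P-\mathbf 1$, and let $M$ be the upper corner of $G$. Then $S(U)\cap G=G\setminus\mathcal O(P)$. The set $C$ of codes in $S(U)$ is the set of admissible codes. Increasing one coordinate of a code by one leaves $G$ or enters $\mathcal O(P)$, so $C\subseteq D(U)$.

Suppose that two points of $C$ exchange some coordinates and that both results lie in $S(U)$. The exchange preserves the total, over the two points, of each left-hand side of (3) and (4). Equality follows first in (3) and then in (4). Hence both results lie in $C$.

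Now consider a description of $S(U)$ or $D(U)$. For each point of $C$ fix a descent from the root that produces it. For a node or arc $\alpha$, let $C(\alpha)$ be the set of points of $C$ whose descent uses $\alpha$. Let $B(\alpha)$ be the set of digits that take fewer than $r$ values on $C(\alpha)$.

For a node $g$, two points of $C(g)$ can exchange their coordinates in $I(g)$ by exchanging their descents below $g$. The results thus lie in $C$. Each digit is written in at least two coordinates and can be read from any of them. A digit written both inside and outside $I(g)$ is therefore constant on $C(g)$. So a digit outside $B(g)$ is either *inner*, written only inside $I(g)$, or *outer*, written only outside. An inner and an outer digit cannot be adjacent, as they would give an allowed $r\times r$ rectangle. Each component of $\Gamma-B(g)$ is thus entirely inner or entirely outer.

Suppose that $|B(\alpha)|<k$ for all arcs of one of the fixed descents. Take $\chi$ from Lemma 5 and Theorem 2. For an arc $\alpha=(g,g')$ of the descent we have $B(g),B(g')\subseteq B(\alpha)$, and hence
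$$\emptyset\ne\chi(B(\alpha))\subseteq\chi(B(g))\cap\chi(B(g')).$$
At the root, $\chi(B(g))$ is inner. This property passes from a union to its child in the descent, which has the same scope. At a product, $B(\alpha)=B(g)$ for each outgoing arc. So the property passes to a child whose scope contains a coordinate in which a digit of $\chi(B(g))$ is written. We arrive at a leaf with an inner digit, which is impossible.

Every fixed descent therefore uses an arc with $|B(\alpha)|\ge k$. Such an arc has $|C(\alpha)|\le r^kq^{N-k}$, so there are $\Omega((q/r)^k)$ arcs. Choose $q=\Theta(n^{1/(2\ell)})$ with $|U|\le n$. Up to logarithmic factors, the bound is a power of $n$ with exponent
$$\frac{k}{2\ell}=\frac{2m+v}{4}+0.015v.$$
Since $2m+v>p-(2\rho+1)$, this exceeds $(1/4+\delta)p$ for $\delta=0.01/(2\rho+1)$ and all sufficiently large $p$. □

We have not tried to optimize $\delta$. The theorem concerns descriptions in the sense of Definition 2. It is not a lower bound for arbitrary algorithms, in particular those that use subtraction.

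## 9. Conclusion

In this paper we have shown that, for a fixed number $p\ge4$ of objectives, the search area and its corner points can be described without overlap in less time and space than a list requires in the worst case. The description supports counting, enumeration and the computation of upper bound values. As $p$ grows, the best exponent for its size lies between $(1/4+\delta)p$ and $(5/16+o(1))p$, and the exact constant remains open. The hidden factors are large and we have made no experiments. Future work can address an implementation for few objectives and an update procedure that avoids rebuilding the description.

## References

[1] E.L. Ulungu, J. Teghem, The two phases method: An efficient procedure to solve bi-objective combinatorial optimization problems, Foundations of Computing and Decision Sciences 20 (1995) 149–165.

[2] A. Przybylski, X. Gandibleux, M. Ehrgott, A two phase method for multi-objective integer programming and its application to the assignment problem with three objectives, Discrete Optimization 7 (2010) 149–165.

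[3] K. Klamroth, R. Lacour, D. Vanderpooten, On the representation of the search region in multi-objective optimization, European Journal of Operational Research 245 (2015) 767–778.

[4] K. Dächert, K. Klamroth, R. Lacour, D. Vanderpooten, Efficient computation of the search region in multi-objective optimization, European Journal of Operational Research 260 (2017) 841–855.

[5] M. Joswig, G. Loho, Monomial tropical cones for multicriteria optimization, SIAM Journal on Discrete Mathematics 34 (2020) 1172–1191.

[6] H. Kaplan, N. Rubin, M. Sharir, E. Verbin, Efficient colored orthogonal range counting, SIAM Journal on Computing 38 (2008) 982–1011.

[7] D. Olteanu, J. Závodný, Size bounds for factorised representations of query results, ACM Transactions on Database Systems 40 (2015), Article 2.

[8] T.M. Chan, Faster algorithms for largest empty rectangles and boxes, in: Proceedings of SoCG 2021; arXiv:2103.08043.

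[9] K. Dächert, K. Klamroth, A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems, Journal of Global Optimization 61 (2015) 643–676.

[10] R. Lacour, K. Klamroth, C.M. Fonseca, A box decomposition algorithm to compute the hypervolume indicator, Computers & Operations Research 79 (2017) 347–360.

[11] K. Bringmann, An improved algorithm for Klee's measure problem on fat boxes, Computational Geometry 45 (2012) 225–233.

[12] T.M. Chan, Klee's measure problem made easy, in: Proceedings of FOCS 2013, pp. 410–419.

[13] M.H. Overmars, C.-K. Yap, New upper bounds in Klee's measure problem, SIAM Journal on Computing 20 (1991) 1034–1045.

[14] E. Gorbachev, M. Künnemann, Combinatorial designs meet hypercliques: Higher lower bounds for Klee's measure problem and related problems in dimensions $d\ge4$, in: Proceedings of SoCG 2023; arXiv:2303.08612.

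[15] M. Abo Khamis, G. Chichirim, A. Kormpa, D. Olteanu, The complexity of Boolean conjunctive queries with intersection joins, in: Proceedings of PODS 2022.

[16] É. Bonnet, C. Geniet, E.J. Kim, S. Thomassé, R. Watrigant, Twin-width III: Max independent set, min dominating set, and coloring, in: Proceedings of ICALP 2021.

[17] D. Marx, Tractable hypergraph properties for constraint satisfaction and conjunctive queries, Journal of the ACM 60 (2013), Article 42.

[18] C. Berkholz, H. Vinall-Smeeth, A dichotomy for succinct representations of homomorphisms, in: Proceedings of ICALP 2023; arXiv:2209.14662.

[19] B. Komarath, A. Pandey, C.S. Rahul, Monotone arithmetic complexity of graph homomorphism polynomials, in: Proceedings of ICALP 2022.

[20] P.D. Seymour, R. Thomas, Graph searching and a min-max theorem for tree-width, Journal of Combinatorial Theory, Series B 58 (1993) 22–33.
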